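# Separating interaction from inhomogeneity in spatial point processes: the exact smoothness threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we determine how smooth the unknown intensity of a multivariate spatial point process must be for its interaction parameters to be estimable at the parametric rate from a single pattern. The answer depends on the model through one number, its interaction order $K\in\{2,3,\dots,\infty\}$, which is read from the logarithms of the product densities. Suppose that the intensity has Hölder exponent $s$ and the window is $D\subset\mathbb R^d$. Under regularity conditions, the rate $|D|^{-1/2}$ is attainable if and only if $Ks\ge d/2$, and otherwise the minimax rate is $|D|^{-Ks/d}$. Log-Gaussian Cox models have order two. The standard Neyman–Scott, product-shot-noise and determinantal models have infinite order, so for them every positive smoothness suffices. Our estimator uses no estimate of the intensity and yields asymptotically valid confidence regions.

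## 1 Introduction

A point pattern may be dense in some region because the environment is favourable there or because the points attract each other. Bartlett (1964) observed that one realization cannot always tell these explanations apart. The usual response is to assume second-order intensity reweighted stationarity (SOIRS; Baddeley et al., 2000) and to remove the intensity before estimating the interaction. The limit theory for this approach needs a correct parametric intensity model (Waagepetersen and Guan, 2009; Poinas et al., 2019; Svane et al., 2023). Kernel estimates of the intensity cause serious bias, which can be reduced by global reweighting (Shaw et al., 2021) or avoided when several types share one nonparametric factor (Hessellund et al., 2022). Recent optimality results concern stationary spectra (Mastrilli, 2025) and covariate effects (Lin et al., 2024).

Ding, Yang and Shin (2025; hereafter DYS25) found that the intensity need not be modelled correctly. They let the window grow while the intensity is a function of the rescaled location. In that framework, a smoothed periodogram remains consistent for their pseudo-spectrum, away from the origin, under a wrong intensity model. Their proof requires the true intensity to be twice differentiable in each coordinate. This raises the question of how much must be known about the intensity in order to learn the interaction.

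We answer this question for parametric interaction models. Second-order statistics meet an obstacle at Hölder exponent $d/4$, but we show that for most standard models the obstacle is not intrinsic. To this end, we define the interaction order $K$ of a model (Section 2) and compute it for the main model classes (Section 3). In Section 4, we construct an estimator with error $|D_n|^{-1/2}+|D_n|^{-Ks/d}$ on the window $D_n$. In Section 5, we prove that no estimator can improve on the second term. Theorem 5.2 combines the two bounds. For example, a planar Thomas process can be fitted at the parametric rate for every $s>0$, whereas a log-Gaussian Cox process with exponential covariance requires $s\ge1/2$. To our knowledge, neither statement was known.

Several ideas have precedents outside spatial statistics. Estimating equations whose bias is a high power of the nuisance error were developed by Robins et al. (2008), Mackey et al. (2018) and Bonhomme et al. (2026). The exceptional role of the log-Gaussian model parallels that of Gaussian noise in partially linear regression (Mackey et al., 2018; Jin et al., 2025). Our lower bound extends the moment matching by which Wang et al. (2008) hid a change of variance in a rough mean. Those results concern independent observations. Here the data are dependent and the likelihood is intractable, and both bounds are derived from the product densities.

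All proofs are collected in the Appendix.

## 2 Interaction order of an inhomogeneous point process

### 2.1 Preliminaries

A point $x$ of $E=\mathbb R^d\times\{1,\dots,m\}$ has a location and a type. Shifts, rescalings and norms act on the location, and $\int dx$ includes the sum over types. A configuration is a finite subset of $E$. For a function $u$ of configurations, let
$$\widetilde u(S)=\sum_{T\subset S}(-1)^{|S\setminus T|}u(T),\qquad\text{so that}\qquad u(S)=\sum_{T\subset S}\widetilde u(T).$$
We write $\langle f,S\rangle=\sum_{x\in S}f(x)$, and $\nabla$ denotes differentiation in the parameter. Positive constants $c$ and $C$ may change from line to line.

Let $\Theta\subset\mathbb R^p$ be compact and convex with nonempty interior. For $\theta\in\Theta$, let $Y_\theta$ be a stationary point process on $E$ with product densities $b^{|S|}g_\theta(S)$, where $g_\theta(\emptyset)=g_\theta(\{x\})=1$.

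Let $D_n=[-A/2,A/2]^d$ with $A=A(n)\to\infty$, and fix $a\in(0,b)$. For $s\in(0,1]$ and $L>0$, let $\mathcal H(s,L)$ be the set of functions $\lambda:[-1/2,1/2]^d\times\{1,\dots,m\}\to[a,b]$ satisfying
$$|\lambda(y,i)-\lambda(y',i)|\le L\|y-y'\|_\infty^s .$$
Put $\lambda_n(x)=\lambda(x/A)$. The observed pattern $X$ keeps each point $x$ of $Y_\theta$ in $D_n$ independently with probability $\lambda_n(x)/b$. Its product densities are
$$g_\theta(S)\prod_{x\in S}\lambda_n(x).\tag{2.1}$$
Thus $X$ is a locally stationary SOIRS process in the sense of DYS25, Definition 2.1. This construction gives the usual inhomogeneous Cox, cluster and determinantal models with bounded intensity. The $m$ intensities are unknown and need not be related.

**Assumption 2.1.**

(i) $g_\theta(S)>0$, and $g_\theta(S)$ and $\nabla g_\theta(S)$ are continuous in $(\theta,S)$. For each $k$, $\sup_{\theta,|S|=k}g_\theta(S)<\infty$.

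(ii) For each $k$ and $R$, there is an integrable function $\rho$ vanishing at infinity such that
$$|g_\theta(S\cup(T+t))-g_\theta(S)g_\theta(T)|\le\rho(t)$$
for all $\theta$, all $\|t\|>2R$, and all $S,T$ consisting of at most $k$ points of norm at most $R$. Moreover, $\nabla g_\theta(S\cup\{x+t\})\to\nabla g_\theta(S)$ as $\|t\|\to\infty$.

(iii) $g_\theta\not\equiv g_\vartheta$ for $\theta\ne\vartheta$, and $v^\top\nabla g_\theta\not\equiv0$ for $v\ne0$.

Part (iii) only asks that the stationary model be identifiable and regularly parametrized.

### 2.2 A working example: second-order statistics

Let $m=1$ and $\lambda_n(x)=\lambda_0\{1+\varepsilon\cos(\omega^\top x)\}$, where $a<\lambda_0<b$ and $\omega\neq0$. The class $\mathcal H(s,L)$ permits $\varepsilon=cA^{-s}$. Up to edge effects, the window average of the pair density at lag $r$ is
$$\lambda_0^2\,g_\theta(\{0,r\})\{1+\tfrac12\varepsilon^2\cos(\omega^\top r)\}.$$
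The distortion has order $|D_n|^{-2s/d}$, which exceeds the sampling error when $s<d/4$. It sits at the frequencies $\pm\omega$, so discarding frequencies near the origin does not remove it.

### 2.3 The interaction order

The intensity enters (2.1) one point at a time. Hence an oscillation of size $\varepsilon$ contributes only $\varepsilon^k$ to an effect that involves $k$ points irreducibly. The next definition records whether $\theta$ can be seen in such effects. Let
$$w_\theta(S)=\sum_{T\subset S}(-1)^{|S\setminus T|}\log g_\theta(T).$$
Up to sign, these are the many-body potentials of mean force of statistical mechanics. The superposition approximation of Kirkwood (1935) sets the three-body term to zero.

**Definition 2.1.** The interaction order at $\theta$ is
$$\operatorname{ord}(\theta)=\min_{v\ne0}\ \sup\{|S|:v^\top\nabla w_\theta(S)\ne0\}\in\{2,3,\dots,\infty\}.$$
The model has order $K$ if $\operatorname{ord}(\theta)=K$ throughout $\Theta$.

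## 3 Orders of the standard models

In M1–M3 below, $Y_\theta$ is a Cox process driven by $bZ$ with $\mathbb EZ=1$. The $\Phi_l$ are finitely many independent Poisson processes with intensities $\kappa_l>0$. All bounds are uniform in $\theta$, with some $\delta>0$.

**M1: Log-Gaussian Cox.** The field $\log Z$ is stationary, Gaussian and continuous. Its covariance $\Gamma_\theta(x,y)$ and the gradient $\nabla\Gamma_\theta(x,y)$ are jointly continuous and $O((1+\|x-y\|)^{-d-\delta})$.

**M2: Shot-noise Cox.** Here $Z(x)=\sum_l\sum_{y\in\Phi_l}h_l(x-y)$, where $\kappa_l$, $h_l$ and their gradients are jointly continuous. On each type, $h_l$ either vanishes for all $\theta$, or is positive with
$$h_l(x)\le C(1+\|x\|)^{-d-\delta},\qquad\|\nabla\log h_l\|\le C(1+|\log h_l|).$$
This covers the Thomas and Cauchy cluster processes. For $d\ge2$ we also include the Matérn cluster process, whose kernel is uniform on a ball, with unknown parent intensity and radius.

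**M3: Product-shot-noise Cox** (Jalilian et al., 2015; DYS25, Section 6). There are at least $m$ parent processes. With $\psi_l(x)=\exp(-\|x\|^2/2\sigma_l^2)$,
$$Z(x,i)\propto\Big\{\sum_{y\in\Phi_i}\psi_i(x-y)\Big\}\prod_{l\ne i}\prod_{y\in\Phi_l}\{1+\xi_{li}\psi_l(x-y)\}.$$
The parameter is $(\kappa_l,\sigma_l,\xi_{li})$, with distinct $\sigma_l>0$ and nonzero $\xi_{li}>-1$.

**M4: Determinantal** (Lavancier et al., 2015). Here $m=1$, $d\ge2$ and $g_\theta(S)=\det[C_0(\|x-y\|/\theta)]_{x,y\in S}$. The correlation function $C_0$ is Gaussian, Whittle–Matérn or Cauchy with fixed shape, and $b$ is small enough for the process to exist.

**M5: $K$-body closure.** Here $m=1$, $K\geq2$, $\Theta=[1,2]$ and
$$g_\theta(S)=\exp\Big\{-\theta\sum_{T\subset S,\,|T|=K}\chi(T)\Big\}.$$
The function $\chi\ge0$ is nonzero, smooth and translation invariant, and it vanishes when $\operatorname{diam}T>1$.

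**Theorem 3.1.** *Model M5 exists for small $b$, and M1–M5 satisfy Assumption 2.1(i) and (ii). Suppose that (iii) also holds. Then M1 has order $2$, M2–M4 have infinite order, and M5 has order $K$.*

*Proof.* See Appendix C.

For the three named cluster processes, parametrized by parent intensity and scale, (iii) follows from the pair correlation function alone. The same is true of M4.

## 4 Intensity-free estimates of the interaction parameters

### 4.1 Construction of the estimator

A *contrast of size $k$* is a function $\phi(x_1,\dots,x_k)=f_1(x_1)\cdots f_k(x_k)$, where the $f_j$ are bounded and measurable, have disjoint compact supports, are each supported on a single type, and satisfy $\int f_j=0$.

Take finitely many contrasts whose factors are supported in the ball of radius $R$, and let $D_n^-$ be $D_n$ eroded by $R$. Let $u(z;\vartheta)$ and $\Psi(\theta,\vartheta)$ be the vectors with one component per contrast, given by
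$$u_\phi(z;\vartheta)=\sum_{x_1,\dots,x_k\in X}\frac{\phi(x_1-z,\dots,x_k-z)}{g_\vartheta(\{x_1,\dots,x_k\})},\qquad\Psi_\phi(\theta,\vartheta)=\int_{E^k}\phi\,\frac{g_\theta}{g_\vartheta}.$$
Our estimator is a measurable minimizer
$$\widehat\theta_n\in\arg\min_{\vartheta\in\Theta}\|U_n(\vartheta)\|,\qquad U_n(\vartheta)=\frac1{|D_n|}\int_{D_n^-}u(z;\vartheta)\,dz.\tag{4.1}$$

At the true parameter, division by $g_\theta$ cancels the interaction in (2.1). The mean of $u_\phi$ is then a product of $k$ local increments of the intensity, so it is $O(A^{-ks})$. The following proposition shows that large contrasts can still identify $\theta$.

**Proposition 4.1.** *Suppose that Assumption 2.1 holds and that $\operatorname{ord}\ge K$ on $\Theta$ for an integer $K$. Then there are finitely many contrasts, all of size at least $K$, such that*
$$\|\Psi(\theta,\vartheta)\|\ge c\|\theta-\vartheta\|,\qquad\theta,\vartheta\in\Theta.\tag{4.2}$$

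*Proof.* See Appendix A.1.

From now on, (4.1) is built from such contrasts. They do not depend on $n$, $\lambda$, $s$ or $L$.

### 4.2 The large sample properties

We call a rate $r_n$ *attainable* over $\mathcal H(s,L)$ if some estimator $\bar\theta_n$ satisfies
$$\lim_{M\to\infty}\limsup_{n\to\infty}\ \sup_{\theta\in\Theta,\ \lambda\in\mathcal H(s,L)}P(\|\bar\theta_n-\theta\|>Mr_n)=0.$$

**Theorem 4.1.** *Under the assumptions of Proposition 4.1, $\widehat\theta_n$ attains the rate $|D_n|^{-1/2}+|D_n|^{-Ks/d}$ over every class $\mathcal H(s,L)$.*

**Corollary 4.1.** *If Assumption 2.1 holds and the model has infinite order, then a single estimator attains the rate $|D_n|^{-1/2}$ over every class $\mathcal H(s,L)$.*

*Proof.* See Appendix A.2.

For inference we assume Brillinger mixing, which means that all reduced factorial cumulant measures have finite total variation. Let $\widehat J=\nabla U_n(\widehat\theta_n)$, $\widehat J^+=(\widehat J^\top\widehat J)^{-1}\widehat J^\top$ and $\widehat V=\widehat J^+\widehat\Sigma(\widehat J^+)^\top$, where
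$$\widehat\Sigma=\frac1{|D_n|}\iint_{z,z'\in D_n^-,\ \|z-z'\|\le\log A}u(z;\widehat\theta_n)u(z';\widehat\theta_n)^\top dz\,dz'.$$

**Theorem 4.2.** *Suppose that the assumptions of Proposition 4.1 hold and $Ks>d/2$. Fix an interior point $\theta$ at which $Y_\theta$ is Brillinger mixing, and fix $\lambda\in\mathcal H(s,L)$ with $\max\lambda<b$. Then*
$$|D_n|^{1/2}\,\widehat V^{-1/2}(\widehat\theta_n-\theta)\xrightarrow{\mathcal D}N(0,I_p).$$

*Proof.* See Appendix A.3.

**Remark 4.1.** The pseudo-spectrum of DYS25 depends on the frequency through the inverse Fourier transform of $L_{2,\theta}$, the matrix of pair correlation functions minus one. If $\sup_\theta\int\|\nabla L_{2,\theta}\|<\infty$, the plug-in estimator of this transform inherits the rates above uniformly over all frequencies, including the origin.

## 5 The minimax rate

The lower bound needs one further assumption. Its first part is a smoothness condition on the potentials. Its second part lets us pass from moments to distributions.

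**Assumption 5.1.**

(i) For $2\le k\le K$ and each choice of types,
$$\nabla w_\theta(\{x_1,\dots,x_k\})=\int_{\mathbb R^{d(k-1)}}\exp\Big\{\mathrm i\sum_{j<k}\omega_j^\top(x_j-x_k)\Big\}W_\theta(\omega)\,d\omega,$$
where $W_\theta(\omega)$ is continuous in $\theta$ and smooth in $\omega$. Each partial derivative $\partial W_\theta$ in $\omega$, including that of order zero, satisfies $\int\sup_\theta\|\partial W_\theta(\omega)\|(1+\|\omega\|)^{ks}d\omega<\infty$.

(ii) Either $\sup_\theta\mathbb E\,4^{|Y_\theta\cap B|}<\infty$ for every bounded $B$, or the model is M1.

Model M5 satisfies this assumption for every $s$. So does M1 with a Gaussian covariance of unknown variance and range. For a Matérn covariance with fixed smoothness $\nu$, we have $\partial W_\theta(\omega)=O((1+\|\omega\|)^{-2\nu-d})$, and the assumption holds for $s<\nu$.

**Theorem 5.1.** *Suppose that $\operatorname{ord}\le K<\infty$ on a nonempty open subset of $\Theta$, and that Assumptions 2.1 and 5.1 hold. Then there is $c>0$ such that*
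$$\liminf_{n\to\infty}\ \inf_{\bar\theta_n}\ \sup_{\theta\in\Theta,\ \lambda\in\mathcal H(s,L)}P\big(\|\bar\theta_n-\theta\|\ge c|D_n|^{-Ks/d}\big)\ge\frac12,$$
*where the infimum is over all estimators.*

*Proof.* See Appendix B.

Theorem 4.1, Corollary 4.1 and Theorem 5.1 together give our main result.

**Theorem 5.2.** *Suppose that Assumption 2.1 holds and the model has order $K\in\{2,3,\dots,\infty\}$.*

*(i) If $Ks\ge d/2$, then the rate $|D_n|^{-1/2}$ is attainable over $\mathcal H(s,L)$.*

*(ii) If $Ks<d/2$ and Assumption 5.1 holds, then the minimax rate over $\mathcal H(s,L)$ is exactly $|D_n|^{-Ks/d}$. In particular, $|D_n|^{-1/2}$ is not attainable.*

For $d=2$, the result reads as follows.

| Model | Order | Rate $\lvert D_n\rvert^{-1/2}$ attainable | Minimax rate otherwise |
|---|---|---|---|
| M1, Matérn covariance with $\nu\ge1/2$ | $2$ | iff $s\ge1/2$ | $\lvert D_n\rvert^{-s}$ |
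| M5 | $K$ | iff $s\ge1/K$ | $\lvert D_n\rvert^{-Ks/2}$ |
| M2, M3, M4 | $\infty$ | for all $s>0$ | does not arise |

## 6 Concluding remarks

We have shown that the extent to which a rough intensity can imitate interaction is governed by the interaction order. Log-Gaussian Cox and Thomas models may have nearly the same pseudo-spectrum, yet they lie at opposite ends of this scale.

The gain over second-order methods has a price, because the model must be correct for the higher product densities that the contrasts use. The contrasts are obtained by a compactness argument, and we make no claim about efficiency or finite-sample performance. A variance-optimal choice of contrasts, nonparametric dispersal kernels and the case $s=0$ are not treated here.

## Appendix A. Proof of the results in Section 4

### A.1 Proof of Proposition 4.1

**Lemma A.1.** *Let $u$ be a continuous function of configurations such that $u(T\cup\{x+t\})\to u(T)$ as $\|t\|\to\infty$, for all $T$ and $x$. If $S$ is nonempty and $\widetilde u(S)\ne0$, then $\int\phi\,u\ne0$ for some contrast of size $|S|$.*

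*Proof.* Write $S=\{x_1,\dots,x_k\}$. The integral of $u$ against $\bigotimes_j(\delta_{x_j}-\delta_{x_j+t_j})$ is
$$\sum_{I\subset\{1,\dots,k\}}(-1)^{k-|I|}u\big(\{x_j:j\in I\}\cup\{x_j+t_j:j\notin I\}\big).$$
Sending $t_k,t_{k-1},\dots,t_1$ to infinity in turn gives the limit $\widetilde u(S)$. Hence the sum is nonzero for some shifts that make the $2k$ points distinct. By continuity, we may replace each point mass by the uniform density on a small ball. ∎

Fix $\theta$ and $v\ne0$. The function $u=v^\top\nabla\log g_\theta$ satisfies the limit condition by Assumption 2.1, and $\widetilde u=v^\top\nabla w_\theta$. Since $\operatorname{ord}(\theta)\ge K$, some contrast of size at least $K$ has
$$\int\phi\,v^\top\nabla\log g_\theta\ne0.\tag{A.1}$$

Next, fix $\theta\ne\vartheta$ and let $u=g_\theta/g_\vartheta$. As $u\not\equiv1$, we have $\widetilde u(S)\ne0$ for some nonempty $S$. Assumption 2.1(ii) gives $\widetilde u(S\cup(S+t))\to\widetilde u(S)^2$. By repeated doubling, $\widetilde u$ is nonzero on arbitrarily large configurations. Hence some contrast of size at least $K$ has
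$$\Psi_\phi(\theta,\vartheta)\ne0.\tag{A.2}$$

Now consider the compact set of triples $(\theta,\vartheta,v)$ with $\|v\|=1$ and $\vartheta-\theta=\|\vartheta-\theta\|v\,$. On this set, define the continuous function
$$\int_0^1v^\top\nabla_2\Psi_\phi\big(\theta,\theta+r(\vartheta-\theta)\big)\,dr,$$
where $\nabla_2$ acts on the second argument. Since $\Psi_\phi(\theta,\theta)=0$, it equals $\Psi_\phi(\theta,\vartheta)/\|\vartheta-\theta\|$ when $\vartheta\ne\theta$. When $\vartheta=\theta$, it is minus the integral in (A.1). By (A.1) and (A.2), the open sets on which these functions are nonzero form a cover. A finite subcover gives (4.2). ∎

### A.2 Proof of Theorem 4.1 and Corollary 4.1

All bounds below are uniform over $\Theta\times\mathcal H(s,L)$. By (2.1) and Campbell's formula,
$$\mathbb Eu_\phi(z;\vartheta)=\int_{E^k}\frac{g_\theta}{g_\vartheta}(\{x_1,\dots,x_k\})\prod_{j=1}^kf_j(x_j)\lambda_n(x_j+z)\,dx_j.\tag{A.3}$$
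Let $i_j$ be the type of $f_j$. On the support of $f_j$ we have $\lambda_n(x_j+z)=\lambda_n(z,i_j)+O(A^{-s})$. At $\vartheta=\theta$ the integral factorizes, and $\int f_j=0$. Therefore
$$\|\mathbb Eu(z;\theta)\|\le CA^{-Ks}.\tag{A.4}$$
Differentiating (A.3) gives $\mathbb E\nabla U_n(\vartheta)=\Lambda_n\nabla_2\Psi(\theta,\vartheta)+O(A^{-s})$. Here $\Lambda_n$ is diagonal, with entries $|D_n|^{-1}\int_{D_n^-}\prod_j\lambda_n(z,i_j)\,dz$, which are at least $c$ for large $n$.

To bound variances, let $H$ be a bounded function vanishing outside $\operatorname{supp}\phi$, and put
$$T_H=|D_n|^{-1}\int_{D_n^-}\sum_{x_1,\dots,x_k\in X}H(x_1-z,\dots,x_k-z)\,dz.$$
By Assumption 2.1(i), the inner sums have second moments at most $C\|H\|_\infty^2$. For $\|z-z'\|>2R$, the sums at $z$ and $z'$ share no point. Campbell's formula and Assumption 2.1(ii) then bound their covariance by $C\|H\|_\infty^2\rho(z'-z)$. Hence
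$$\operatorname{var}T_H\le C\|H\|_\infty^2|D_n|^{-1}.\tag{A.5}$$

The map $\vartheta\mapsto\phi\nabla(1/g_\vartheta)$ is uniformly continuous in the supremum norm. Moreover, $|T_H-T_{H'}|\le\|H-H'\|_\infty T_{1_{\operatorname{supp}\phi}}$, and the last factor has bounded mean. Applying (A.5) on finite nets of $\Theta$ therefore yields
$$\sup_\vartheta\|\nabla U_n(\vartheta)-\Lambda_n\nabla_2\Psi(\theta,\vartheta)\|=o_p(1).\tag{A.6}$$

Integrate (A.6) along segments and use (4.2). With probability tending to one, $\|U_n(\vartheta)-U_n(\theta)\|\ge c\|\vartheta-\theta\|$ for all $\vartheta$. On this event, the definition of $\widehat\theta_n$ gives $c\|\widehat\theta_n-\theta\|\le2\|U_n(\theta)\|$. By (A.4) and (A.5),
$$\mathbb E\|U_n(\theta)\|^2\le C(|D_n|^{-1}+A^{-2Ks}).$$
Since $|D_n|=A^d$, Markov's inequality proves Theorem 4.1.

For the corollary, we intersect confidence balls as in Lepski's method. The classes $\mathcal H_K=\mathcal H(d/(2K),K)$, $K\ge d$, increase with $K$, and each $\mathcal H(s,L)$ lies in one of them. Let $B_K$ be the closed ball of radius $M_K|D_n|^{-1/2}$ around the estimator of Theorem 4.1 for the integer $K$. We can choose $M_K$ and strictly increasing $n_K$ so that $P(\theta\notin B_K)\le2^{-K}$ over $\Theta\times\mathcal H_K$ for all $n\ge n_K$.

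Let $K_n=\max\{K:n_K\le n\}$. Take the smallest $\widehat K\geq d$ for which $B_{\widehat K}\cap\dots\cap B_{K_n}$ is nonempty, and let $\bar\theta_n$ be the point of least norm in this intersection. Suppose that $\mathcal H(s,L)\subset\mathcal H_K$ and $n\ge n_K$. With probability at least $1-2^{1-K}$, all of $B_K,\dots,B_{K_n}$ contain $\theta$. Then $\widehat K\le K$, so $\|\bar\theta_n-\theta\|\le2M_K|D_n|^{-1/2}$. As $K$ can be arbitrarily large, the corollary follows. ∎

### A.3 Proof of Theorem 4.2

Since $\lambda$ is fixed, $\Lambda_n$ converges to a positive diagonal matrix $\Lambda$. By (A.6), $\widehat J$ converges in probability to $J=\Lambda\nabla_2\Psi(\theta,\theta)$, which has full column rank by (4.2). Write $J^+=(J^\top J)^{-1}J^\top$. The first-order condition $\widehat J^\top U_n(\widehat\theta_n)=0$ gives
$$\widehat\theta_n-\theta=-J^+U_n(\theta)+o_p(|D_n|^{-1/2}).$$

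*Normality.* Write $u(z)=u(z;\theta)$. A joint cumulant of products is the sum, over indecomposable partitions, of the products of the cumulants of the blocks (Brillinger, 1981, Theorem 2.3.2). Apply this to components of $u(z_1),\dots,u(z_q)$. In each term, the blocks connect all $q$ balls of radius $R$ around the $z_i$. Thinning multiplies factorial cumulant measures by factors at most one. Brillinger mixing therefore bounds the joint cumulant by an integrable function of $(z_2-z_1,\dots,z_q-z_1)$ that does not depend on $n$.

It follows that the cumulants of $|D_n|^{1/2}U_n(\theta)$ of order $q\ge3$ are $O(|D_n|^{1-q/2})$. Its mean tends to zero by (A.4). By continuity of $\lambda$, $\operatorname{cov}(u(Ay),u(Ay+t))$ converges to its value under the constant intensities $\lambda(y,\cdot)$. Dominated convergence then gives $|D_n|\operatorname{var}U_n(\theta)\to\Sigma$ for some matrix $\Sigma$. By the method of moments, $|D_n|^{1/2}U_n(\theta)\xrightarrow{\mathcal D}N(0,\Sigma)$.

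*Consistency of $\widehat\Sigma$.* Replacing $\widehat\theta_n$ by $\theta$ changes $\widehat\Sigma$ by $O_p(|D_n|^{-1/2}\log^dA)$. After this replacement, its mean is $\Sigma+o(1)+O(A^{-2Ks}\log^dA)$. By the cumulant bounds for $q\le4$, its entries have variance $O(|D_n|^{-1}\log^{2d}A)$.

*Nondegeneracy.* Let $v\ne0$ and $e=(J^+)^\top v$, so that $e^\top J=v^\top$. It remains to show that $e^\top\Sigma e>0$. We can write
$$|D_n|\,e^\top U_n(\vartheta)=\sum_{S\subset X}\Upsilon_n(S)/g_\vartheta(S).$$
Here $\Upsilon_n$ is bounded and vanishes when $\operatorname{diam}S>2R$. It equals a fixed translation invariant function $\Upsilon$ whenever $S$ has a point more than $2R$ from the boundary; call such $S$ interior.

If $\Upsilon=0$ almost everywhere, only boundary terms remain, and $e^\top J=0$. This is impossible. So let $k$ be the largest size for which $\Upsilon$ is not almost everywhere zero. Given $Y_\theta$, expand the sum at $\vartheta=\theta$ in products of centred retention indicators. These products are orthogonal, and for interior $S$ of size $k$ the coefficient is almost surely $\Upsilon(S)/g_\theta(S)$. The retention probabilities are bounded away from zero and one. Thus the expected conditional variance is at least $c|D_n|$, and $e^\top\Sigma e>0$. ∎

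## Appendix B. Proof of Theorem 5.1

We find a curve of parameters along which the law of $X$ solves a differential equation of order $K$ in the log-intensity. We then move a prior on the intensity so as to cancel this evolution. For M1, we take $K=2$, which gives the strongest bound.

### B.1 A least favourable curve

On an open set where $\operatorname{ord}\le K$, the vectors $\{\nabla w_\theta(S):|S|>K\}$ span a space of dimension less than $p$. Choose an interior point $\theta_0$ at which this dimension takes its maximum $r$, and configurations $S_1,\dots,S_r$ that give a basis there. By maximality, they give a basis near $\theta_0$ as well.

The implicit function theorem provides a $C^1$ curve $\theta(t)$, $0\le t\le t_0$, with unit speed and $\theta(0)=\theta_0$, along which each $w_\theta(S_i)$ is constant. Consequently $\partial_tw_{\theta(t)}(S)=0$ whenever $|S|>K$.

Let $\mathcal B$ be the set of real functions on $E$ such that, for all $x$ and all $\|y\|\le1$,
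$$|f(x)|\le(1+\|x\|)^{-d-1},\qquad|f(x+y)-f(x)|\le(1+\|x\|)^{-d-1}\|y\|^s.$$
This set is convex and symmetric, and products of two of its members lie in $2\mathcal B$. Write $f^z=f(\cdot-z)$.

**Lemma B.1.** *There are a probability space $(I,\eta)$ and measurable families $f_\iota\in\mathcal B$, $j_\iota\in\{1,\dots,K\}$ and $\alpha_t(\iota)\in[-C,C]$, with $\alpha_t$ continuous in $t$, such that*
$$\partial_t\log g_{\theta(t)}(S)=\sum_{z\in\mathbb Z^d}\int\alpha_t(\iota)\,\langle f_\iota^z,S\rangle^{j_\iota}\,\eta(d\iota).\tag{B.1}$$

*Proof.* The left side is the sum of $\dot w_t(T)=\partial_tw_{\theta(t)}(T)$ over $T\subset S$ with $2\le|T|\le K$. Fix the size $k$ and the types, and let $W_t=\dot\theta(t)^\top W_{\theta(t)}$.

Take a smooth compactly supported $\chi_0$ with $\sum_z\chi_0(\cdot-z)=1$. Multiply $\dot w_t$ by
$$1=\sum_z\sum_{\ell}\prod_{i=1}^k\chi_0(x_i-z-\ell_i),\qquad\ell=(\ell_1,\dots,\ell_{k-1})\in\mathbb Z^{d(k-1)},\quad\ell_k=0.$$
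On the support of each term, $y=(x_i-x_k)_{i<k}$ is within a fixed distance of $\ell$. There we may multiply $\dot w_t$ by $\chi_1(y-\ell)$, for a fixed smooth compactly supported $\chi_1$ equal to one on a large ball. This product has spectral density
$$W_{t,\ell}(\omega)=\int W_t(\omega-\omega')\,\widehat\chi_1(\omega')\,e^{-\mathrm i\ell^\top\omega'}d\omega',$$
where $\widehat\chi_1$ is the spectral density of $\chi_1$, a Schwartz function. Integration by parts in $\omega'$ and Assumption 5.1(i) give, for every $N$,
$$\int\sup_t|W_{t,\ell}(\omega)|(1+\|\omega\|)^{ks}d\omega\le C_N(1+\|\ell\|)^{-N}.\tag{B.2}$$
With $\omega_k=-\sum_{i<k}\omega_i$ and $e_i(x)=\chi_0(x-\ell_i)e^{\mathrm i\omega_i^\top x}$, we obtain
$$\dot w_t(\{x_1,\dots,x_k\})=\sum_z\sum_\ell\int W_{t,\ell}(\omega)\prod_{i=1}^ke_i(x_i-z)\,d\omega.$$

Extend $e_i$ by zero to the other types. Its real and imaginary parts lie in $C(1+\|\ell\|)^{d+1}(1+\|\omega\|)^s\mathcal B$. By (B.2), $\dot w_t$ is therefore a mixture of the functions $\sum_z\prod_if_i^z(x_i)$ with $f_i\in\mathcal B$. The mixing weights are continuous in $t$, and the supremum over $t$ of their absolute values is integrable.

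By inclusion–exclusion, the sum of $\prod_if_i(x_i)$ over distinct points of $S$ is a fixed linear combination of the products $\prod_{B\in\pi}\langle\prod_{i\in B}f_i,S\rangle$, where $\pi$ runs over partitions of $\{1,\dots,k\}$. By polarization, each such product is a fixed linear combination of powers $\langle f,S\rangle^{|\pi|}$ with $f\in\mathcal B$. Normalizing the supremum of the absolute weights gives $\eta$. ∎

### B.2 The evolution equation

Fix an event $\mathcal A$. For a continuous $q$ on $E_n=D_n\times\{1,\dots,m\}$ with $e^q<b$, let $F(t,q)$ be the probability of $\{X\in\mathcal A\}$ under the parameter $\theta(t)$ and the intensity $\lambda_n=e^q$. Put
$$\tau_z=\sum_{y\in\mathbb Z^d\cap D_n}(1+\|y-z\|)^{-d-1},\qquad\text{so that}\quad\tau_z\le C,\quad\sum_z\tau_z\le C|D_n|.$$

**Lemma B.2.** *For $f\in\mathcal B$ and $j\ge1$, with constants that do not depend on $n$, $t$, $q$ or $\mathcal A$,*
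$$|\partial_\xi^jF(t,q+\xi f^z)|\le C_j\tau_z^j.\tag{B.3}$$
*Moreover,*
$$\partial_tF(t,q)=\sum_{z\in\mathbb Z^d}\int\alpha_t(\iota)\,\partial_\xi^{j_\iota}F(t,q+\xi f_\iota^z)\big|_{\xi=0}\,\eta(d\iota).\tag{B.4}$$

*Proof.* Given $Y=Y_{\theta(t)}$, the law of $X$ is a product of Bernoulli laws $(p_y,1-p_y)$ with $p_y=e^{q(y)}/b$. Any positive number of differentiations in $q(y)$ turns this factor into $(p_y,-p_y)$, whose total variation is at most two. Thus the left side of (B.3) is at most $2^j\,\mathbb E\langle|f^z|,Y\cap E_n\rangle^j$. Counts in unit cubes have bounded moments, so Minkowski's inequality gives (B.3).

Suppose that the exponential moment condition holds. Since $|\widetilde{1_{\mathcal A}}(S)|\le2^{|S|}$, Campbell's formula gives
$$F(t,q)=\sum_{k\ge0}\frac1{k!}\int_{E_n^k}\widetilde{1_{\mathcal A}}(S)\,g_{\theta(t)}(S)\,e^{\langle q,S\rangle}\,dS.$$
The $k$th term is at most $(2/3)^k\,\mathbb E\,4^{|Y\cap E_n|}$ in absolute value. Differentiation in $t$ multiplies the integrand by (B.1), which is $O(k^K)$. Differentiation in the direction $f$ multiplies it by $\langle f,S\rangle$. Termwise differentiation is therefore valid and yields (B.4).

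Now consider M1. Let $\mathsf P(q)$ be the probability of $\mathcal A$ under the Poisson process with intensity $e^q$. By the Poisson density formula, the derivative $D^j\mathsf P(q)$ is a signed measure on $E_n^j$ of total variation at most $C_j(1+\int e^q)^j$. This bound is integrable when $q$ is Gaussian.

We have $F(t,q)=\mathbb E\,\mathsf P(q+G-\frac12\operatorname{diag}\Gamma)$, where $G$ is centred Gaussian with covariance $\Gamma=\Gamma_{\theta(t)}$. Gaussian integration by parts shows that, along a segment $\Gamma+r\Delta$ of covariances, this expectation has derivative
$$\tfrac12\,\mathbb ED^2\mathsf P[\Delta]-\tfrac12\,\mathbb ED\mathsf P[\operatorname{diag}\Delta].$$
The same formula, applied to $D\mathsf P$ and $D^2\mathsf P$, shows that their expectations are continuous in $\Gamma$ for the supremum norm. By Assumption 5.1(i), $t\mapsto\Gamma_{\theta(t)}$ is $C^1$ in that norm. Hence $\partial_tF=\frac12D_q^2F[\dot\Gamma]-\frac12D_qF[\operatorname{diag}\dot\Gamma]$.

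Write the right side of (B.1) as $\sum_{x\in S}p_1(x)+\sum_{x,y\in S}p_2(x,y)$, with $p_1$ and $p_2$ continuous. Evaluating (B.1) on singletons and pairs gives $p_2=\dot\Gamma/2$ and $p_1=-\operatorname{diag}\dot\Gamma/2$. This proves (B.4). ∎

### B.3 The priors

Fix an integer $M\ge K$ with $s(M+1-K)\ge d$. Let $\varepsilon=c_0A^{-s}$, where $c_0\le1$ is chosen below. Put $\xi_l=l/M$ for $0\le l\le M$. By invertibility of the Vandermonde matrix, there are numbers $\beta_{jl}$ with
$$\sum_l\beta_{jl}\,\xi_l^i=j!\,1\{i=j\},\qquad0\le i\le M,\quad1\le j\le K.\tag{B.5}$$

A *bump* at time $t$ is the random function $\varepsilon\xi_lf_\iota$, where $\iota\sim\eta$ and
$$P(l\mid\iota)=\frac1{M+1}-\varepsilon^{-j_\iota}\beta_{j_\iota l}\int_0^t\alpha_r(\iota)\,dr.$$
These numbers sum to one by (B.5). They are positive for $t\le t_n=c_1\varepsilon^K$ if $c_1$ is small.

Richter's (1957) theorem states that the integrals of finitely many integrable functions under a probability measure are reproduced by some finitely supported probability measure on the same space. Apply it to the Poisson law with mean one. We obtain a bounded integer variable $N\ge0$ whose factorial moments up to order $M+1$ all equal one.

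Define $N^*$ by $P(N^*=r)=(r+1)P(N=r+1)$. Its $i$th factorial moment is the $(i+1)$th factorial moment of $N$. Thus $N$ and $N^*$ have the same moments up to order $M$.

Choose a finite set $\mathcal Z\subset\mathbb Z^d$ with $\sum_{z\notin\mathcal Z}\tau_z\le1$. Using independent copies $N_z$ of $N$ and independent bumps $\zeta_{z,i}$ at time $t$, define
$$Q_t=\log\frac{a+b}2+\sum_{z\in\mathcal Z}\sum_{i=1}^{N_z}\zeta_{z,i}(\cdot-z).$$
Because $N$ is bounded, the double sum has supremum norm and Hölder constant at most $C\varepsilon$, with $C$ independent of $c_0$. For small $c_0$ and large $n$, the function $\exp Q_t(A\,\cdot)$ therefore always belongs to $\mathcal H(s,L)$. All log-intensities used below are within $O(\varepsilon)$ of $\log\{(a+b)/2\}$, so Lemma B.2 applies to them.

### B.4 Indistinguishability

Let $\pi(t)=\mathbb EF(t,Q_t)$. We differentiate both $F$ and the law of each bump. Selecting one of the $N_z$ bumps at $z$ leaves a number of bumps distributed as $N^*$. Hence
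$$\pi'(t)=\mathbb E\,\partial_tF(t,Q_t)-\sum_{z\in\mathcal Z}\int\alpha_t(\iota)\,\varepsilon^{-j_\iota}\sum_l\beta_{j_\iota l}\,\mathbb EF(t,Q_{t,z}^*+\varepsilon\xi_lf_\iota^z)\,\eta(d\iota),\tag{B.6}$$
where $Q^*_{t,z}$ is $Q_t$ with $N_z$ replaced by $N^*$.

We first replace $Q^*_{t,z}$ by $Q_t$. Suppose that there are $r$ bumps at $z$, and expand $F$ to order $M$ in their sum. By (B.3), the remainder is $O((\varepsilon\tau_z)^{M+1})$. The bumps are independent and identically distributed, so the expected Taylor polynomial is a polynomial in $r$ of degree at most $M$. It has the same mean under $N$ and $N^*$. The replacement therefore changes the $z$th term of (B.6) by $O(\varepsilon^{M+1-K}\tau_z)$.

Next, Taylor's theorem, (B.3) and (B.5) give
$$\varepsilon^{-j}\sum_l\beta_{jl}F(t,q+\varepsilon\xi_lf^z)=\partial_\xi^jF(t,q+\xi f^z)\big|_{\xi=0}+O(\varepsilon^{M+1-K}\tau_z).$$
The main terms cancel the terms of (B.4) with $z\in\mathcal Z$. It follows that
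$$|\pi'(t)|\le C\varepsilon^{M+1-K}\sum_{z\in\mathcal Z}\tau_z+C\sum_{z\notin\mathcal Z}\tau_z\le C,$$
uniformly in $\mathcal A$, $n$ and $t\le t_n$. The mixture laws of $X$ at times $0$ and $t_n$ are thus within total variation distance $Ct_n\to0$.

For large $n$, $\|\theta(t_n)-\theta(0)\|\ge t_n/2$, so no estimate is at distance less than $t_n/4$ from both parameters. Under one of the two mixtures, any estimator therefore has error at least $t_n/4$ with probability at least $(1-Ct_n)/2$. Since $t_n=c|D_n|^{-Ks/d}$, the theorem follows. ∎

## Appendix C. Proof of Theorem 3.1

### C.1 Log-Gaussian Cox models

Here $g_\theta(S)=\exp\sum_{\{x,y\}\subset S}\Gamma_\theta(x,y)$, which gives Assumption 2.1(i) and (ii). The potential $w_\theta$ equals $\Gamma_\theta$ on pairs and vanishes on all other configurations. The order is two.

### C.2 Shot-noise Cox models

Campbell's formula gives
$$g_\theta(S)=\sum_\pi\prod_{B\in\pi}\gamma(B),\qquad\gamma(B)=\sum_l\kappa_l\int\prod_{x\in B}h_l(x-y)\,dy,\tag{C.1}$$
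where $\pi$ runs over partitions of $S$, and $\gamma=1$ on singletons. These formulas and their gradients extend continuously to tuples with repeated points. Both $h_l$ and $\nabla h_l$ are $O((1+\|x\|)^{-d-\delta/2})$. Hence, for each size of $B$, both $\gamma(B)$ and $\nabla\gamma(B)$ are $O((1+\operatorname{diam}B)^{-d-\delta/2})$. This gives Assumption 2.1(i) and (ii).

Fix $\theta$ and a configuration $S_0=\{y_1,\dots,y_q\}$. We claim that
$$\|\nabla\gamma(B)\|\le C|B|\,\gamma(B)\tag{C.2}$$
for all tuples $B$ with entries in $S_0$, with $C$ independent of $B$.

Let $j=|B|\ge2$, and let $\Pi(y)=\prod_{x\in B}h_l(x-y)$ be a nonzero integrand. The kernel conditions give $\|\nabla\Pi\|\le C\Pi\,(Cj-\log\Pi)$. They also give $\int\Pi\ge C^{-j}$ and, by the Cauchy–Schwarz inequality, $\int\Pi^{1/2}\le C^j$. Jensen's inequality yields
$$\frac{\int\Pi\log(1/\Pi)}{\int\Pi}\le2\log\frac{\int\Pi^{1/2}}{\int\Pi}\le Cj.$$
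This proves (C.2).

For the Matérn cluster process with radius $\sigma$, $\gamma(B)$ is a constant multiple of $\kappa^{1-j}\sigma^{-dj}V_B$, where $V_B$ is the volume of the intersection of the balls around the points of $B$. By the coarea formula, $\partial_\sigma V_B$ is the surface area of this intersection. An intersection with no interior has at most one point. Hence, for $d\ge2$, the area is jointly continuous and vanishes when $V_B=0$. Assumption 2.1(i) and (ii) follow. So does (C.2), because only finitely many intersections arise from $S_0$.

By (C.1) and (C.2), $\|\nabla\log g_\theta(S)\|\le C|S|$ for tuples with entries in $S_0$. Suppose that $v^\top\nabla w_\theta$ vanishes on all configurations with more than $K$ points. By continuity, it also vanishes on all tuples of more than $K$ entries. Let $S_{\mathbf n}$ contain $n_i$ copies of $y_i$. Then
$$v^\top\nabla\log g_\theta(S_{\mathbf n})=\sum_{r_1+\dots+r_q\le K}\ \prod_{i=1}^q\binom{n_i}{r_i}\ v^\top\nabla w_\theta(S_{\mathbf r})$$
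is a polynomial in $\mathbf n$. It grows at most linearly on $\{0,1,\dots\}^q$, so it is affine. It vanishes at zero and at the unit vectors, so it vanishes identically. In particular, $v^\top\nabla g_\theta(S_0)=0$. As $S_0$ was arbitrary, Assumption 2.1(iii) forces $v=0$. The order is infinite.

### C.3 Product-shot-noise Cox models

Put $V(T)=|T|^{-1}\sum_{\{x,x'\}\subset T}\|x-x'\|^2$ and
$$I_l(T)=\int\prod_{x\in T}\psi_l(x-y)\,dy=(2\pi\sigma_l^2/|T|)^{d/2}e^{-V(T)/2\sigma_l^2}.$$
By the Poisson generating functional and the Mecke formula, $g_\theta(S)$ is a smooth function of $\theta$ and of the finitely many $I_l(T)$, $T\subset S$. It is positive, and it factorizes over a split of $S$ when the $I_l(T)$ with $T$ meeting both parts are set to zero. This gives Assumption 2.1(i) and (ii).

If $S$ consists of $k\ge2$ points of type $i$, independence of the parent processes gives
$$w_\theta(S)=w^{(i)}(S)+\sum_{l\ne i}\kappa_l\,\xi_{li}^k\,I_l(S),\tag{C.3}$$
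where $w^{(i)}$ is the potential of the Thomas process with parameters $(\kappa_i,\sigma_i)$. Suppose that the derivative of (C.3) in a direction $v$, denoted by a dot, vanishes for all large $k$.

Place the $k$ points on a line with spacing $r$, and let $r\to\infty$. By (C.1), $w^{(i)}(S)$ is a convergent power series in the variables $\gamma(B)\propto e^{-V(B)/2\sigma_i^2}$, $|B|\ge2$. Only monomials whose blocks connect all of $S$ occur, because $\log g$ is additive over disconnected parts. Such monomials have $\sum_B(|B|-1)\ge k-1$. Also $V(B)\ge(|B|-1)r^2/2$, with equality only for adjacent pairs.

The leading monomial is therefore the product of the adjacent-pair variables $e_1,\dots,e_{k-1}$. When only these variables are retained, adding the last point multiplies $g$ by $1+e_{k-1}/(1+e_{k-2}/(1+\cdots))$. So the monomial has coefficient $(-1)^k$. Hence, with $e(r)=\kappa_i^{-1}(4\pi\sigma_i^2)^{-d/2}\exp(-r^2/4\sigma_i^2)$,
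$$\dot w^{(i)}(S)=(-1)^k(k-1)\,e(r)^{k-1}\Big\{\frac{r^2\dot\sigma_i}{2\sigma_i^3}-\frac{d\,\dot\sigma_i}{\sigma_i}-\frac{\dot\kappa_i}{\kappa_i}+o(1)\Big\}.$$
Since $V(S)=k(k^2-1)r^2/12$, the other terms of (C.3) are negligible when $k$ is large. Thus $\dot\sigma_i=\dot\kappa_i=0$, and $\dot w^{(i)}\equiv0$.

What remains is
$$\sum_{l\ne i}\kappa_l\,\xi_{li}^k\,I_l(S)\Big\{\frac{\dot\kappa_l}{\kappa_l}+\frac{k\dot\xi_{li}}{\xi_{li}}+\frac{d\,\dot\sigma_l}{\sigma_l}+\frac{V(S)\dot\sigma_l}{\sigma_l^3}\Big\}=0$$
for all $V(S)>0$ and all large $k$. The functions $e^{-V/2\sigma_l^2}$ and $Ve^{-V/2\sigma_l^2}$ are linearly independent. Hence $\dot\sigma_l=0$, and varying $k$ gives $\dot\xi_{li}=\dot\kappa_l=0$. This holds for every $i$, so $v=0$.

### C.4 Determinantal models

The three correlation functions are strictly positive definite and integrable. Both $C(r)=C_0(r/\theta)$ and $\dot C(r)=\partial_\theta C(r)$ are positive for $r>0$ and eventually decrease to zero. Assumption 2.1(i) and (ii) follow by expanding the determinant.

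Let $S$ be a regular $k$-gon with large side $r$, where $k\ge3$. Expanding $\log\det=\operatorname{tr}\log$ gives
$$w_\theta(S)=\sum_{j\ge k}\frac{(-1)^{j-1}}j\sum\ \prod_{i=1}^jC(\|x_i-x_{i+1}\|),$$
where the inner sum is over closed walks of length $j$ that visit all of $S$ and move at every step.

The terms with $j=k$ have derivatives of one sign, and the perimeter alone contributes at least $C(r)^{k-1}\dot C(r)$ in absolute value. All distances are at least $r$, so the terms with $j>k$ contribute $O(C(r)^k\dot C(r))$ to the derivative. Hence $\partial_\theta w_\theta(S)\ne0$ for large $r$. As $k$ is arbitrary, the order is infinite.

### C.5 The closure models

Here $w_\theta=-\theta\chi$ on configurations of size $K$, and $w_\theta=0$ otherwise. Assumption 2.1 and the value of the order are immediate, so only existence needs proof. Closures with pair and triplet factors were constructed by Ambartzumian and Sukiasian (1991) and Kuna et al. (2007). For general $K$, we use the induction behind the Lovász local lemma (cf. Scott and Sokal, 2005).

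Divide a cube $B$ into cubic cells of volume $\delta\leq1$, place a site in each cell, and put $p=b\delta$. For a set of sites $U$ and a disjoint configuration $S$, let
$$Z(U\mid S)=\sum_{T\subset U}(-p)^{|T|}g_\theta(S\cup T)/g_\theta(S).$$
We show by induction on $|U|$, for all $S$ and all sites $x\notin U\cup S$, that
$$0<(1-2p)Z(U\mid S)\le Z(U\cup\{x\}\mid S)\le Z(U\mid S).$$
We have
$$Z(U\cup\{x\}\mid S)=Z(U\mid S)-p\,\frac{g_\theta(S\cup\{x\})}{g_\theta(S)}\,Z(U\mid S\cup\{x\}),$$
and the ratio is at most one. Let $U'$ consist of the sites of $U$ at distance more than one from $x$. Then $|U\setminus U'|\le C/\delta$, so $(1-2p)^{|U\setminus U'|}\ge1/2$ for small $b$. The induction hypothesis and the finite range of $\chi$ give
$$0<Z(U\mid S\cup\{x\})\le Z(U'\mid S\cup\{x\})=Z(U'\mid S)\le2Z(U\mid S).$$
This completes the induction.

Letting $\delta\to0$, we find that
$$b^{|S|}\sum_{j\ge0}\frac{(-b)^j}{j!}\int_{B^j}g_\theta(S\cup T)\,dT\ge0.$$
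Since $g_\theta\le1$, all series converge absolutely. By inclusion–exclusion, these functions are consistent Janossy densities of a unique point process with product densities $b^{|S|}g_\theta(S)$. Uniqueness implies stationarity. Finally, $\mathbb E\,4^{|Y_\theta\cap B|}\le e^{3b|B|}$, which verifies Assumption 5.1(ii). ∎
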